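# Junctions Left by Continuous Expansion Moves: A Threshold at Dimension Four

Claude

*Autonomous unpublished manuscript*

## Abstract

A labeling that no continuous α-expansion can improve has at most twice the optimal Potts energy. This bound says little about its shape. In particular, it leaves open whether the algorithm can get stuck at a junction that an arbitrarily small change of several labels would improve.

We study this question for finitely many labels, bounded data terms and smooth anisotropic metrics. In the plane, every local minimum is a locally finite network of curves meeting in threes at 120° in the metric. On small discs centered on the network the factor 2 improves to $1+o(1)$. In three dimensions, Plateau's laws and the same bound hold provided that the junction set has locally finite length. For conical labelings no such proviso is needed, and the threshold is sharp: in dimensions two and three every cone that resists all expansions is minimizing, while in every higher dimension there is one that is not. For the metric of the four-connected grid there is such a cone already in the plane.

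## 1. Introduction

Olsson, Byröd, Overgaard and Kahl [12] transferred the α-expansion algorithm of [2] to the continuous Potts model and proved that its local minima are optimal up to a factor 2. In the continuum one can also ask a geometric question: which junctions can a local minimum have? An expansion enlarges a single label, whereas moving or resolving a junction usually enlarges several. It is therefore not clear that a local minimum is even a critical point of the energy. We prove the following.

- **The planar case.** Every local minimum is a locally finite network with 120° triple junctions (Theorem 4.1). On small discs centered on the network it is optimal up to a factor $1+o(1)$, uniformly over all local minima (Theorem 6.1).

- **Plateau's laws in space.** The nonconstant cones in $\mathbf R^3$ that resist expansions are the three soap film cones (Theorem 5.1). A local minimum obeys Plateau's laws if and only if its junction set has locally finite length (Theorem 5.2). In that case the bound $1+o(1)$ holds as well. We have not been able to decide whether the length is always locally finite.

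- **A threshold at dimension four.** For every $n\ge4$ there is a cone in $\mathbf R^n$, with six labels, that no expansion improves but two simultaneous expansions do (Theorem 7.1).

The results also give a reason to prefer continuous cuts beyond the metrication error. With the metric of the four-connected grid, expansions can stop at a planar junction that is suboptimal by a factor $5/4$ at every scale (Section 2.2).

The closest structural result that we know of is due to Lang, Sontag and Vijayaraghavan [8]. They show that a discrete local minimum is a global minimum once the weights of its uncut edges are doubled. A perturbation of this size does not determine any angle. Rounding a continuous convex relaxation also gives the factor 2 [10].

Taylor [17] proved Plateau's laws for sets that almost minimize area under all local deformations. Our classification of cones reaches her list using only competitors that enlarge one label. It builds on paired calibrations [9] and on the duality between soap film cones and deltahedra, which we take from Sullivan [16]. The four-dimensional cone that we use was found not to be minimizing by a numerical computation of Valfells [18], who attributes the fact to Brakke. We include a proof by hand. The new point is that no expansion improves this cone.

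## 2. Local Minima of Expansion Moves

Let $\Omega\subset\mathbf R^n$ be open. Let $A(x)$ be a smooth, bounded, uniformly positive definite symmetric matrix field, and put $\|\xi\|_A=\sqrt{\xi^TA\xi}$. A *labeling* is a map $l:\Omega\to\{1,\dots,k\}$ whose classes $S_\alpha=\{l=\alpha\}$ have locally finite perimeter. Write $J$ for its jump set, $\nu$ for the unit normal of $J$, and $\mu=\mu_l=\|\nu\|_A\,\mathcal H^{n-1}|_J$. The energy of [12] is

$$E(l)=2\mu_l(\Omega)+\lambda\sum_\alpha\int_{S_\alpha}g_\alpha\,dx, \tag{1}$$

with $\lambda\geq 0$ and bounded $g_\alpha$. The measure $\mu$ is area in the Riemannian metric $G=(\det A)^{1/(n-1)}A^{-1}$. Angles and curvatures refer to $G$ unless stated otherwise. We use standard facts on sets of finite perimeter from [11].

An expansion assigns the label $\alpha$ to a set $W\Subset\Omega$ of finite perimeter. Let $W^+$ be the union of the reduced boundary $\partial^*W$ and the points of density one of $W$. Let $l^{\rm out}$ be the outer trace of $l$ on $\partial^*W$. The move erases the interfaces in $W^+$ and creates an interface where $l^{\rm out}\ne\alpha$. We call $l$ **Λ-stable** if, for all $\alpha$ and $W$,

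$$\mu(W^+)\le\int_{\partial^*W\cap\{l^{\rm out}\ne\alpha\}}\|\nu_W\|_A\,d\mathcal H^{n-1}+\Lambda|W|. \tag{2}$$

Every local minimum of (1) with respect to expansions is Λ-stable with $\Lambda=\lambda\max_\alpha\|g_\alpha\|_\infty$. This is the only property of local minima that we use.

The word **stable** alone means that (2) holds with $\Omega=\mathbf R^n$, $A=I$ and $\Lambda=0$. A *cone* is a labeling of $\mathbf R^n$ invariant under dilations. It is *minimizing* if $\mu_l(B)\le\mu_{l'}(B)$ whenever $l'=l$ outside a compact subset of an open ball $B$.

**Model cones.** Let $p_0,\dots,p_d$, with $1\le d\le n$, be the vertices of a regular simplex with unit edges, centered at the origin. Associate distinct labels to them, and give $x$ the label that maximizes $p_i\cdot x$. For $d=1,2,3$ this gives a hyperplane, the cone $Y$ and the tetrahedral cone $T$.

Model cones are minimizing by the following argument of [9]. Given any vectors $p(\alpha)$ and any labeling $l'$, we have

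$$\operatorname{div}p(l')=[p]\cdot\nu\;\mathcal H^{n-1}|_{J_{l'}}, \tag{3}$$

where $[p]$ is the jump of $p(l')$ in the direction $\nu$. The value of this measure on $B$ is unaffected by compactly supported changes of $l'$. Now let $p(\alpha)$ be the vertex associated to $\alpha$, or $p_0$ for an unused label. Then $[p]\cdot\nu\le1$ for every labeling, with equality for the model cone.

### 2.1. A Test Function Formulation

The coarea formula turns stability into a condition on functions.

**Lemma 2.1 (Test Functions)** *A labeling is Λ-stable if and only if, for every $\alpha$ and every Lipschitz $w\ge0$ with compact support in $\Omega$,*

$$\int w\,d\mu\le\int_{\Omega\setminus S_\alpha}\|\nabla w\|_A\,dx+\Lambda\int w\,dx. \tag{4}$$

**Proof.** For almost every $s>0$, almost every point of $\{w=s\}$ is a Lebesgue point of $l$. Applying (2) to $\{w>s\}$ and integrating in $s$ gives (4).

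Conversely, let $\varrho_\varepsilon$ be a radial mollifier, put $u_\varepsilon=\varrho_\varepsilon*\chi_W$, and take $w=\min(1,2u_\varepsilon)$. As $\varepsilon\to0$ we have $w\to1$ on $W^+$ and $\int w\to|W|$. Let $b_\varepsilon$ be the indicator function of $\{u_\varepsilon<1/2\}\setminus S_\alpha$. The gradient term in (4) is at most

$$(2+o(1))\int_{\partial^*W}(\varrho_\varepsilon*b_\varepsilon)\,\|\nu_W\|_A\,d\mathcal H^{n-1}.$$

At a point of $\partial^*W$, the set $\{u_\varepsilon<1/2\}$ magnified by $1/\varepsilon$ converges to the outer half-space. Hence, almost everywhere on $\partial^*W$, the convolution tends to $1/2$ if $l^{\rm out}\ne\alpha$ and to $0$ otherwise. Dominated convergence gives (2). ∎

In particular, (4) holds with $\Lambda=0$ if there is a vector field $v$ such that

$$v=0\ \text{ on }S_\alpha,\qquad\|v\|^*\le1,\qquad\operatorname{div}v\ge\mu, \tag{5}$$

where $\|\cdot\|^*$ is the dual norm. This is a continuous analogue of the dual flows in [7].

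### 2.2. Comparison with the Four-Connected Grid

Lemma 2.1 and its proof remain valid for the grid norm $|\xi_1|+|\xi_2|$. Consider the planar cone with $S_0=\{x_1>|x_2|\}$, and let $S_+$ and $S_-$ be the upper and lower halves of the remainder. The following piecewise constant fields satisfy (5), as one checks on the three rays.

| expanding label | $v$ on $S_0$ | $v$ on $S_+$ | $v$ on $S_-$ |
|---|---|---|---|
| $0$ | $0$ | $(-1,1)$ | $(-1,-1)$ |
| $+$ | $(1,-1)$ | $0$ | $(-1,-1)$ |
| $-$ | $(1,1)$ | $(-1,1)$ | $0$ |

So no expansion improves this cone. Its length in $(-r,r)^2$ is $5r$. For any $s<r$, dividing the triangle $\{|x_2|<x_1<s\}$ along the axis between $+$ and $-$ reduces the length to $5r-s$. Thus the balance of forces at a junction is not a formal consequence of (2).

## 3. Density and Compactness

In Sections 3–6 we assume $n\in\{2,3\}$. We first check that the usual local estimates for minimal partitions can be obtained with expansions alone. The constants $c,C>0$ depend only on $k$ and on local bounds for $A$.

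**Lemma 3.1 (Density)** *Let $l$ be Λ-stable, $B_r(x)\Subset\Omega$ and $\Lambda r\le c$. Then $\mu(B_r(x))\le Cr^{n-1}$.*

*Moreover, let $D\subset S_\alpha$ have locally finite perimeter, with $\mathcal H^{n-1}(\partial^*D\setminus J)=0$. If $V(s)=|D\cap B_s(x)|$ is positive for all $s>0$, then $V(r)\ge cr^n$.*

**Proof.** The first claim is (2) with $W=B_r(x)$. For the second, apply (2) with a label $\beta$ and $W=D\cap B_s(x)$. For almost every $s$, cancelling the common terms gives

$$\mu\big(\partial^*D\cap B_s(x)\cap\{l^{\rm out}=\beta\}\big)\le CV'(s)+\Lambda V(s).$$

Summing over $\beta$ and using the isoperimetric inequality, we get $V^{(n-1)/n}\le C(V'+\Lambda V)$. The last term is absorbed when $\Lambda s\le c$. Hence $(V^{1/n})'\ge c$. ∎

Let $Z_\alpha$ be the support of $\chi_{S_\alpha}dx$ in $\Omega$. The *interface* $\Sigma$ consists of the points in at least two of the sets $Z_\alpha$. The *junction set* $K$ consists of those in at least three. Both are relatively closed.

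Lemma 3.1 and the relative isoperimetric inequality give $\mu(B_r(x))\ge cr^{n-1}$ for $x\in\Sigma$. It follows that $\mathcal H^{n-1}(\Sigma\setminus J)=0$, and we identify $S_\alpha$ with the open set $Z_\alpha\setminus\Sigma$. At a jump point only two labels have positive density, so $\mathcal H^{n-1}(K)=0$.

Near a point of $\Sigma\setminus K$ only two labels occur, say $\alpha$ and $\beta$. If $F$ is a local modification of $S_\alpha$, then both $F\cup S_\alpha$ and $F\cap S_\alpha$ arise from expansions. By submodularity, the perimeter of $S_\alpha$ exceeds that of $F$ by at most $\Lambda|F\triangle S_\alpha|$. The regularity theory for such sets [11, 13] shows that $\Sigma\setminus K$ is a $C^1$ hypersurface with generalized mean curvature at most $C\Lambda$. For stable labelings it is a smooth minimal hypersurface.

**Lemma 3.2 (Compactness)** *Let $l_j$ be $\Lambda_j$-stable for $A_j$ on domains exhausting $\mathbf R^n$, with $\Lambda_j\to0$ and $A_j\to I$ in $C^1_{\rm loc}$. A subsequence converges in $L^1_{\rm loc}$ to a stable labeling $l$. Along it, limits of points of $Z_\alpha^j$ lie in $Z_\alpha$, and*

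$$\int F(x,\nu)\,d\mu_j\to\int F(x,\nu)\,d\mu \tag{6}$$

*for every continuous, compactly supported $F$ that is even in $\nu$.*

**Proof.** Lemma 3.1 gives the convergence in $L^1_{\rm loc}$ and the statement about $Z_\alpha$. Inequality (4) passes to the limit, since its left side is lower semicontinuous and its right side is continuous.

A weak limit $\mu'$ of $\mu_j$ is supported on $\Sigma$ and satisfies $\mu'(B_r)\le Cr^{n-1}$, so $\mu'(K)=0$. Near a point of $\Sigma\setminus K$, the labelings $l_j$ have only two labels for large $j$. There $\mu'=\mu$, by the convergence of perimeters for almost minimizing sets [11, 13]. Thus $\mu_j\to\mu$. The perimeter of each class is lower semicontinuous and their sum converges, so each converges. Reshetnyak's continuity theorem gives (6). ∎

We write $l_j\to l$ in this situation. Blow-ups at a point $x$ are taken in linear coordinates with $G(x)=I$, so the lemma applies to them. By (6), the first variation $\delta(X)=\int\operatorname{div}_\Sigma X\,d\mu$, computed in the metric $G$, also passes to the limit.

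**Monotonicity.** We recall the following from [14]. If a stable labeling is *stationary*, meaning that $\delta=0$, then $r^{1-n}\mu(B_r(y))$ is nondecreasing. It is constant only if the labeling is a cone about $y$. Consequently its blow-ups and blow-downs are cones. Blow-ups of a Λ-stable labeling are cones whenever $|\delta(X)|\le C\int|X|\,d\mu$.

**Lemma 3.3 (Persistence of Junctions)** *Suppose that $l_j$ converges to a model cone with $d+1$ labels. For large $j$, some point of $B_1$ lies in $d+1$ of the sets $Z^j_\alpha$. If $n=3$ and $d\ge2$, then $\liminf\mathcal H^1(K_j\cap B_1)>0$.*

**Proof.** On the simplex $\operatorname{conv}\{p_i\}$, the cone assigns the label of the largest barycentric coordinate. So for large $j$ the simplex is covered by the closed sets $Z^j_0,\dots,Z^j_d$, and $Z^j_i$ misses the facet opposite to $p_i$. By the lemma of Knaster, Kuratowski and Mazurkiewicz [6], such sets have a common point.

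For the second claim, fix a short segment on a junction ray in $B_1\setminus\{0\}$. Near it the cone coincides with a cone $Y$. The same argument applies uniformly to small triangles orthogonal to the segment. Hence the projection of $K_j\cap B_1$ covers the segment for large $j$. ∎

## 4. Local Minima in the Plane

We now treat the setting of [12].

**Theorem 4.1 (Planar Structure)** *Let $n=2$ and let $l$ be Λ-stable. Then $K$ is locally finite in $\Omega$. Near each of its points, $\Sigma$ is either one $C^{1,1}$ arc or three $C^{1,1}$ arcs meeting at 120°. The arcs have curvature at most $C\Lambda$.*

There is no monotonicity formula at the outset, so we must classify all possible blow-ups, conical or not.

**Proposition 4.2** *Every nonconstant stable labeling of $\mathbf R^2$ is a translate of a model cone.*

**Proof.** STEP I. We show that $\Sigma$ is polygonal. Suppose that two sides $[a,b]$ and $[b,c]$ of an open triangle $\Delta$ lie in $S_\alpha$. For $W=\Delta\setminus S_\alpha$, inequality (2) gives

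$$\mathcal H^1(\partial^*W\cap\Delta)\le\mathcal H^1(\partial^*W\cap[a,c]).$$

Let $e$ be the outer normal of $\Delta$ on $[a,c]$. Since $\int_{\partial^*W}e\cdot\nu_W=0$, we must have $\nu_W=-e$ almost everywhere on $\partial^*W\cap\Delta$. Thus $\chi_W$ is constant along the segments in $\Delta$ parallel to $[a,c]$. These end in the open set $S_\alpha$, so $|W|=0$ and $\Delta\subset S_\alpha$. Prolonging the two sides slightly shows that $[a,c]\subset S_\alpha$.

Every polygonal path in $S_\alpha$ can therefore be shortened to a segment, and the components of $S_\alpha$ are convex. Lemma 3.1 applies to each component for all radii, so there are finitely many. Finitely many disjoint open convex sets that fill the plane up to a null set are polygons, because each is the intersection of half-planes separating it from the others.

STEP II. Suppose that $l$ is a cone, with unit ray directions $t_1,\dots,t_m$ in cyclic order. All sectors are convex, so $m=2$ gives a line. Let $m\ge3$.

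If the sector between $t_i$ and $t_{i+1}$ has angle less than $\pi$, give the triangle $(0,t_i,Rt_{i+1})$ the label on the other side of $t_{i+1}$. Then (2) gives $1+R\le1+|Rt_{i+1}-t_i|$. Letting $R\to\infty$, we find $t_i\cdot t_{i+1}\le0$. So all angles are at least $\pi/2$, and $m\le4$.

Let $\alpha$ be the label between $t_1$ and $t_2$. If $m=4$, all angles are right. Give $\alpha$ the triangles $(0,Rt_1,t_4)$, $(0,t_4,t_3)$ and $(0,t_3,Rt_2)$. This yields $2R+2\le2\sqrt{R^2+1}+\sqrt2$, which fails for large $R$.

If $m=3$, put $F=t_1+t_2+t_3$. When both angles adjacent to $t_3$ are less than $\pi$, give $\alpha$ the triangles $(0,Rt_1,t_3)$ and $(0,t_3,Rt_2)$. Then

$$2R+1\le|Rt_1-t_3|+|Rt_2-t_3|,$$

and hence $t_3\cdot F\le0$. This excludes $t_1=-t_2$, so by symmetry all three angles are less than $\pi$. Then $t_i\cdot F\le0$ for every $i$, and summing gives $F=0$. The cone is $Y$.

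STEP III. For general $l$, Step II applies at every vertex of $\Sigma$. Hence $l$ is stationary and its blow-down is a model cone. In particular, $\mu(B_r)/r$ tends to $2$ or $3$ as $r\to\infty$. If $K$ is empty, $\Sigma$ is a union of disjoint lines, and there can be only one. If $y\in K$, the monotone ratio $\mu(B_r(y))/r$ starts at $3$. It is therefore constant, and $l$ is a cone about $y$. ∎

**Proof of Theorem 4.1.** If distinct junction points $x_j$ converged to $x\in\Omega$, a blow-up at the scales $|x_j-x|$ would have two junction points. This contradicts Proposition 4.2.

Take a closed disc $\overline B_r(x)\subset\Omega$ that meets $K$ only at $x$. The components of $(\Sigma\setminus\{x\})\cap B_r(x)$ are curves of finite total length, with Euclidean curvature bounded by some $M$. A component meeting $B_{r/2}(x)$ either reaches $\partial B_r(x)$ or closes up, possibly through $x$. Its length is therefore at least $\min(r/2,\pi/M)$, and there are finitely many such components.

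The arcs ending at $x$ are $C^{1,1}$ up to $x$. By (6), the blow-up measure is the sum of the length measures of their tangent rays. By Proposition 4.2 there are exactly three, and they meet at 120°. ∎

## 5. Local Minima in Space

### 5.1. Stable Cones

The planar result leaves seven candidate cones besides the model cones. A single choice of test function excludes all of them.

**Theorem 5.1 (Cones)** *Every nonconstant stable cone in $\mathbf R^3$ is a model cone, and hence is minimizing.*

**Proof.** STEP I. A blow-up at $x\ne0$ is invariant in the direction $x$. Its cross-section is stable, as is seen by using $w(y)\zeta(t/R)$ in (4), with $t$ the coordinate along $x$, and letting $R\to\infty$. By Proposition 4.2 the blow-up has at most one junction line. As in the proof of Theorem 4.1, it follows that $K\cap\mathbb S^2$ is finite.

Away from $K$ the interface is a minimal cone. Its trace on $\mathbb S^2$ thus consists of great circles and of great circle arcs ending in $K\cap\mathbb S^2$. Their lengths are bounded below, so there are finitely many. By (6) and Proposition 4.2, they meet in threes at 120°.

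STEP II. Assign a vector $p_i$ to each component of $\mathbf R^3\setminus\Sigma$, so that on crossing $\Sigma$ the vector increases by the unit normal in the direction of crossing. This is consistent, because the three normals around a junction ray add up to zero and $\mathbb S^2$ is simply connected.

The function $f$ that equals $p_i\cdot x$ on the $i$th component is continuous. Its derivative along a generic line only jumps upwards, so $f$ is convex. Moreover $\Delta f=\mu$. Hence $f$ is the support function of the polytope $Q=\operatorname{conv}\{p_i\}$, and the components are the normal cones of the vertices of $Q$. All edges of $Q$ have length one, and all its two-dimensional faces are triangles.

If $Q$ is a simplex we have a model cone. Otherwise $Q$ is a convex polyhedron with equilateral triangular faces, other than the tetrahedron. By [5] there are exactly seven of these.

STEP III. Fix a vertex $p_0$, let $\alpha$ be the label of its component, and put $\varphi=f-p_0\cdot x\ge0$. Let $\zeta$ be a Lipschitz cut-off with values in $[0,1]$. Set

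$$w=(\zeta-\varphi)_+,\qquad U=\{0<\varphi<\zeta\}.$$

Since $\int w\,d\mu=-\int_U\nabla\varphi\cdot\nabla w$, inequality (4) gives $\int_U(|\nabla w|+\nabla\varphi\cdot\nabla w)\ge0$. Using $2|\nabla w|\le1+|\nabla w|^2$ and $\nabla w=\nabla\zeta-\nabla\varphi$ on $U$, we obtain

$$\int_U(|\nabla\varphi|^2-1)\,dx\le\int_U|\nabla\zeta|^2\,dx. \tag{7}$$

The set $\{0<\varphi<1\}$ lies in finitely many slabs, so its volume in $B_r$ is $O(r^2)$. Take the logarithmic cut-off familiar from the theory of minimal surfaces: $\zeta=1$ on $B_R$, $\zeta=2-\log|x|/\log R$ on $B_{R^2}\setminus B_R$, and $\zeta=0$ outside. The right side of (7) is then $O(1/\log R)$.

On the $i$th component we have $\nabla\varphi=p_i-p_0$. So (7) fails for large $R$ if $p_0$ has a non-neighbor in $Q$ and all its non-neighbors are at distance greater than one.

STEP IV. Each of the seven polyhedra has such a vertex. The distances below are rounded down.

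| polyhedron | vertex $p_0$ | distance to nearest non-neighbor |
|---|---|---|
| triangular bipyramid | degree 3 | 1.63 |
| octahedron | any | 1.41 |
| pentagonal bipyramid | degree 4 | 1.61 |
| snub disphenoid | degree 4 | 1.51 |
| triaugmented triangular prism | degree 4 | 1.65 |
| gyroelongated square bipyramid | degree 4 | 1.70 |
| icosahedron | any | 1.61 |

For the snub disphenoid, use the vertices $(\pm\frac12,0,a)$, $(0,\pm\frac12,-a)$, $(0,\pm t,b)$ and $(\pm t,0,-b)$, where $(a,b,t)\approx(0.7839,0.2056,0.6446)$. The other entries are elementary. This completes the proof. ∎

### 5.2. Plateau's Laws

To pass from cones to general labelings, we must show that the junction set exerts no force on the interfaces.

**Theorem 5.2 (Plateau's Laws)** *For a Λ-stable labeling in dimension three, the following are equivalent.*

1. *The junction set $K$ has locally finite $\mathcal H^1$ measure.*
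2. *Locally, $|\delta(X)|\le M\int|X|\,d\mu$ for some $M$.*
3. *Near each of its points, $\Sigma$ is a $C^{1,\gamma}$ perturbation of a plane, of $Y$ or of $T$, for some $\gamma>0$.*

*When they hold, one can take $M=C\Lambda$.*

We use the following regularity theorem. Suppose that a two-dimensional integral varifold in $\mathbf R^N$ has bounded generalized mean curvature, and that a tangent cone at some point is a plane, $Y$ or $T$ with multiplicity one. Then its support is a $C^{1,\gamma}$ perturbation of that cone near the point. The three cases are due to Allard [1], Simon [15], and Colombo, Edelen and Spolaor; see [4, Theorems 1.2 and 4.6].

**Proof.** If 2 holds, every blow-up at a point of $\Sigma$ is a nonconstant stable cone. By Theorem 5.1 and (6), it is a model cone with multiplicity one. Embedding $(\Omega,G)$ isometrically in some $\mathbf R^N$, we obtain 3. Clearly 3 implies 1. Assume now that 1 holds, and let $\sigma$ be length measure on $K$.

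STEP I. For $X$ supported away from $K$ we have $\delta(X)=\int H\cdot X\,d\mu$, with $|H|\le C\Lambda$. For general $X$, cover $K\cap\operatorname{spt}X$ by finitely many balls with radii $r_i<\varepsilon$ and $\sum r_i\le C\sigma(\operatorname{spt}X)+\varepsilon$. Multiply $X$ by a cut-off that vanishes on these balls and equals one outside their doubles. By Lemma 3.1, the gradient of the cut-off has $\mu$-integral at most $C\sum r_i$. Letting $\varepsilon\to0$ gives

$$\Big|\delta(X)-\int H\cdot X\,d\mu\Big|\le C\sup|X|\;\sigma(\operatorname{spt}X).$$

Thus $\delta(X)=\int H\cdot X\,d\mu+\int\eta\cdot X\,d\sigma$ for some locally bounded $\eta$. We must show that $\eta=0$ almost everywhere.

If not, the differentiation and density theorems give a point $x$ and a vector $e\ne0$ with

$$\int_{B_r(x)}|\eta-e|\,d\sigma=o(r),\qquad0<\limsup_{r\to0}\frac{\sigma(B_r(x))}{r}<\infty.$$

Blow up at $x$ along radii realizing the upper limit. We obtain $l_j\to l_\infty$, and the length measures $\sigma_j$ of $K_j$ converge to a nonzero Radon measure $\sigma_\infty$ supported in $K_\infty$. The term with $H$ disappears in the limit, so

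$$\delta_\infty(X)=\int e\cdot X\,d\sigma_\infty. \tag{8}$$

STEP II. We find a point of $\operatorname{spt}\sigma_\infty$ at which the blow-ups of $l_\infty$ are cones. For $0<\rho<1$, put $\phi(s)=(\max(s,\rho)^{-2}-1)_+$ and use $X(z)=\phi(|z-y|)(z-y)$ in (8). This Lipschitz field is admissible, because a minimal surface meets a sphere in a null set. With

$$I_\rho(y)=\int_{B_1(y)\setminus B_\rho(y)}\frac{(\nu\cdot(z-y))^2}{|z-y|^4}\,d\mu_\infty(z),\qquad\kappa(y,z)=\phi(|z-y|)\,e\cdot(z-y),$$

the result is

$$2I_\rho(y)+2\rho^{-2}\mu_\infty(B_\rho(y))-2\mu_\infty(B_1(y))=\int\kappa(y,z)\,d\sigma_\infty(z).$$

The kernel $\kappa$ is antisymmetric, vanishes for $|z-y|\ge1$, and is bounded by $|e|/|z-y|$. We symmetrize as in the theory of singular integrals. For a Lipschitz $\zeta\ge0$ with compact support,

$$2\int\zeta I_\rho\,d\sigma_\infty\le C\int\zeta\,d\sigma_\infty+\frac12\iint\kappa(y,z)\big(\zeta(y)-\zeta(z)\big)\,d\sigma_\infty\,d\sigma_\infty.$$

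The right side is bounded independently of $\rho$. Hence $I_0(y)<\infty$ for $\sigma_\infty$-almost every $y$. Fix such a point in $\operatorname{spt}\sigma_\infty$. By (6), every blow-up at $y$ satisfies $\nu\cdot z=0$ almost everywhere, and is therefore a cone.

STEP III. Take such a blow-up, along radii $\rho_i\to0$. Since $y\in K_\infty$, Theorem 5.1 shows that it is $Y$ or $T$. Both are stationary, so (8) gives $\sigma_\infty(B_{2\rho_i}(y))=o(\rho_i)$.

Choose $j(i)$ growing sufficiently fast, and rescale $l_{j(i)}$ about $y$ by $\rho_i$. These labelings converge to the same cone, while the length of their junction sets in $B_1$ tends to zero. This contradicts Lemma 3.3. So $\eta=0$, and 2 holds with $M=C\Lambda$. ∎

## 6. An Optimality Bound at Small Scales

The structure theorems show that the factor 2 can be lost only at scales bounded away from zero.

**Theorem 6.1 (Small Scales)** *Let $n\in\{2,3\}$. Fix $\Omega$, $A$, $k$, $\Lambda$, a compact set $\Omega'\subset\Omega$ and $\varepsilon>0$. There is $r_0>0$ with the following property. Let $l$ be Λ-stable, and if $n=3$ assume that its junction set has locally finite length. If $x\in\Sigma\cap\Omega'$, $r<r_0$, and $l'=l$ outside a compact subset of $B_r(x)$, then*

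$$\mu_l(B_r(x))\le(1+\varepsilon)\,\mu_{l'}(B_r(x)). \tag{9}$$

**Proof.** Suppose that (9) fails for $l_j$, $l'_j$, $x_j\to x$ and $r_j\to0$. Rescale about $x_j$ by $r_j$, in coordinates with $G(x)=I$. The balls become a fixed ellipsoid $O$. Along a subsequence $l_j\to l$, where $l$ is stable and $0\in\Sigma$.

STEP I. We claim that $l$ is a translate of a model cone. For $n=2$ this is Proposition 4.2.

For $n=3$, the uniform bound in Theorem 5.2 shows that $l$ is stationary. Its blow-down is then a model cone, with $d+1$ labels, say. By Lemma 3.3, at least $d+1$ labels of $l$ meet at some point $y$. The blow-up at $y$ is a model cone with at least that many labels. The densities $1$, $3/2$ and $\frac3\pi\arccos(-\frac13)$ of the model cones increase with $d$. So the monotone ratio $r^{-2}\mu(B_r(y))$ is constant, which proves the claim.

STEP II. Choose the vectors $p(\alpha)$ of this model cone, as after (3). Then

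$$(1+o(1))\,\mu_{l'_j}(O)\ge\operatorname{div}p(l'_j)(O)=\operatorname{div}p(l_j)(O).$$

The measures $\operatorname{div}p(l_j)$ converge weakly to $\operatorname{div}p(l)=\mu_l$. They are dominated by $C\mu_{l_j}$, and $\mu_l(\partial O)=0$. So the right side tends to $\mu_l(O)>0$. Since also $\mu_{l_j}(O)\to\mu_l(O)$, we have a contradiction. ∎

**Remark.** If the data terms are nonnegative, the same bound holds for the whole energy (1) restricted to $B_r(x)$. Indeed, the data term of $l$ there is $O(r^n)$, while $\mu_l(B_r(x))\ge cr^{n-1}$.

## 7. A Spurious Cone in Dimension Four

The logarithmic cut-off in (7) requires interfaces of dimension at most two. We now show that the conclusion itself fails beyond that range.

**Theorem 7.1 (Threshold)** *For every $n\ge4$ there is a stable polyhedral cone in $\mathbf R^n$, with six labels, that is not minimizing.*

By scaling, such a cone violates (9) with a fixed $\varepsilon>0$ in every ball about the origin.

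**The cone.** Write points of $\mathbf R^4$ as $(y,z)\in\mathbf R^3\times\mathbf R$. Let $q_1,\dots,q_4$ be the vertices of a regular tetrahedron with unit edges, centered at the origin. Put

$$b=|q_i|=\sqrt{3/8},\qquad h=\sqrt{5/8},\qquad a=b/h,\qquad\rho(y)=\max_i q_i\cdot y/b.$$

Take the six vectors $p_i=(q_i,0)$ and $p_\pm=(0,\pm h)$, and label each point by the vector with the largest scalar product. Then $S_\pm=\{\pm z>a\rho\}$, and $S_1,\dots,S_4$ lie in between, separated by vertical walls. The interface is the cone over the two-skeleton of a tetrahedral prism.

All distances between the six vectors equal one, except $|p_+-p_-|=2h$. As $S_+$ and $S_-$ share no interface, $\operatorname{div}p(l)=\mu$.

**Proof of Theorem 7.1.** STEP I. We construct fields satisfying (5). For a label $i\in\{1,\dots,4\}$, take $v=p(l)-p_i$. By symmetry it remains to treat the label $+$. Here we use a field that varies inside the classes, as Brakke [3] did for the hypercube cone.

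Set $v=0$ on $S_+$ and $v=(0,-1)$ on $S_-$. On $S_i$, write $y=\sum s_jy_j$ with $y_j=-3q_j/b$ and $s_j>0$. All sums in this step and the next run over $j\ne i$. We have

$$q_i\cdot y_j=b,\qquad|y_j|=3,\qquad y_j\cdot y_{j'}=-3\ \ (j\ne j'),\qquad\rho=\sum s_j.$$

Define

$$\theta_j=\frac{s_j}{\rho},\qquad\tau=\sum\theta_j^2,\qquad c_j=\frac{\theta_j(6-\tau-3\theta_j)}4,\qquad m=\sum c_j=\frac32-\tau,$$

$$t=\frac12\Big(1-\frac z{a\rho}\Big)\in[0,1],\qquad\psi=\frac{t(4-t)}8,\qquad\omega=\frac{3t^2(6-t)}{20}.$$

On $S_i$ we set

$$v=\Big(q_i+b\psi\sum c_jy_j,\ \ -h\big[1-\omega-\tfrac35(1-2t)\psi m\big]\Big). \tag{10}$$

Direct differentiation gives

$$\sum\frac{\partial c_j}{\partial s_j}=\frac{3-m}\rho,\qquad\frac{\partial t}{\partial s_j}=\frac{1-2t}{2\rho},\qquad\frac{\partial t}{\partial z}=-\frac1{2a\rho}.$$

Since $h/a=5b/3$, in the interior of $S_i$ we find

$$\frac\rho b\operatorname{div}v=\Big[\tfrac12(1-2t)m\psi'+(3-m)\psi\Big]-\Big[\tfrac56\omega'+\tfrac12(1-2t)m\psi'-m\psi\Big]=3\psi-\tfrac56\omega'=0.$$

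Next we compute the jumps of the normal component.

- Between $S_+$ and $S_i$ we have $t=0$, and $v=p_i-p_+$ is the unit normal. The jump is $1$.
- Between $S_i$ and $S_j$ we have $\theta_j=c_j=0$, so $v-p_i$ is tangent to the wall. The same holds on the other side, and the jump is $1$.
- Between $S_-$ and $S_i$ we have $t=1$, and the unit normal is $(q_i,h)$. The jump is $b^2-h^2(1-\omega(1))+h=\frac7{32}+h>1$.

The field is bounded, and piecewise smooth away from the origin. Hence $\operatorname{div}v\ge\mu$.

STEP II. We show that $|v|\le1$. Put $N=|\sum c_jy_j|^2=12\sum c_j^2-3m^2$. From (10), the quantity $8(1-|v|^2)$ equals

$$\Phi(m,N)=5\omega(2-\omega)-6\psi m\big[1-(1-\omega)(1-2t)\big]-\psi^2\big[3N+\tfrac95(1-2t)^2m^2\big].$$

For fixed $t$, this function is concave in $(m,N)$ and nonincreasing in each variable for $m\ge0$. Newton's identities give

$$N=\frac{6\tau^3-15\tau^2+27}8-\frac{27}2(4-\tau)\prod\theta_j.$$

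If $\frac12\le\tau\le1$, then $m\le1$ and $N\le3$.

If $\frac13\le\tau\le\frac12$, then $1\le m\le\frac76$. Schur's inequality $9\prod\theta_j\ge1-2\tau$ gives

$$N\le\frac{6\tau^3-39\tau^2+108\tau-21}8\le3-9(m-1).$$

The last inequality holds because the cubic is concave on this interval, with value $3$ and slope $147/16>9$ at $\tau=\frac12$.

It therefore suffices to evaluate $\Phi$ at two points:

$$\Phi(1,3)=\frac{t^2(48+72t-63t^2)}{160},\qquad\Phi(\tfrac76,\tfrac32)=\frac{t^2(336+536t-283t^2-36t^3-4t^4)}{1280}.$$

Both are nonnegative on $[0,1]$. Thus (5) holds, and the cone is stable.

STEP III. We now expand $+$ and $-$ simultaneously. For $\varepsilon>0$, put

$$r=\sqrt{|y|^2+a^2\rho^2},\qquad\varphi=(b/r-\varepsilon)_+,\qquad F=(a\rho-\varphi)_+.$$

Let $l'$ have the label $\pm$ where $\pm z>F(y)$, and agree with $l$ elsewhere. The change has compact support. By (3), the change of area is the integral of $1-[p]\cdot\nu$ over the interfaces of $l'$. The vertical walls contribute zero. The new interface between $+$ and $-$ contributes $-(2h-1)\,|\{F=0\}|$.

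It remains to estimate the two graphs $z=\pm F$ over $\{F>0\}$. In the region where $\rho=q_i\cdot y/b$, write $y=(\rho,y^\perp)$ in orthonormal coordinates and put $\xi=(\rho/h,y^\perp)$. Then $|\xi|=r$ and $dy=h\,d\xi$. Each graph contributes $\sqrt{1+|\nabla F|^2}-D$ per unit volume in $y$, where

$$D=h+b\,\partial_\rho F=\frac1h-b\,\partial_\rho\varphi\ge\frac1h.$$

Since $1+|\nabla F|^2=D^2+|\nabla_\xi\varphi|^2$, this contribution is at most $\frac h2|\nabla_\xi\varphi|^2\le\frac h2b^2r^{-4}$.

In the coordinates $\xi$, each of the four regions is the cone over a spherical triangle $\Gamma$. Put $u=\xi_1/|\xi|$, which is bounded below on $\Gamma$ by a positive constant. Then $a\rho=bru$, so the set $\{F=0\}$ converges to $\{r\le u^{-1/2}\}$ as $\varepsilon\to0$. Integrating in $r$, we see that the upper limit of the change of area is at most

$$4\int_\Gamma\Big(h^2b^2\,u^{1/2}-\frac{h(2h-1)}3\,u^{-3/2}\Big)\,d\mathcal H^2. \tag{11}$$

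The triangle $\Gamma$ has sides $\arccos(-\frac14)$ and angles $\arccos(-\frac13)$. The inner unit normals of the three planes bounding its cone have first component $\sqrt5/3$. By the divergence theorem, the mean of $u$ over $\Gamma$ is

$$\bar u=\frac{(\sqrt5/2)\arccos(-1/4)}{3\arccos(-1/3)-\pi}=0.787\ldots$$

The integrand in (11) is concave in $u$, and

$$h^2b^2\bar u^2<0.147<0.153<\frac{h(2h-1)}3.$$

By Jensen's inequality, (11) is negative. So the cone is not minimizing.

STEP IV. For $n>4$, take the product with $\mathbf R^{n-4}$. The fields of Step I, extended by zero components, show that it is stable. Using $l'$ over a cube of side $R$ in the new variables gains area of order $R^{n-4}$, at a boundary cost of $O(R^{n-5})$. For large $R$ this is an improvement. ∎

## References

[1] W. K. Allard. On the first variation of a varifold. *Annals of Mathematics*, 95:417–491, 1972.

[2] Y. Boykov, O. Veksler, and R. Zabih. Fast approximate energy minimization via graph cuts. *IEEE Trans. Pattern Analysis and Machine Intelligence*, 23(11):1222–1239, 2001.

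[3] K. A. Brakke. Minimal cones on hypercubes. *Journal of Geometric Analysis*, 1(4):329–338, 1991.

[4] M. Colombo, N. Edelen, and L. Spolaor. The singular set of minimal surfaces near polyhedral cones. *Journal of Differential Geometry*, 120, 2022. Theorem numbers refer to arXiv:1709.09957.

[5] H. Freudenthal and B. L. van der Waerden. Over een bewering van Euclides. *Simon Stevin*, 25:115–121, 1947.

[6] B. Knaster, C. Kuratowski, and S. Mazurkiewicz. Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe. *Fundamenta Mathematicae*, 14:132–137, 1929.

[7] N. Komodakis and G. Tziritas. Approximate labeling via graph cuts based on linear programming. *IEEE Trans. Pattern Analysis and Machine Intelligence*, 29(8):1436–1453, 2007.

[8] H. Lang, D. Sontag, and A. Vijayaraghavan. Graph cuts always find a global optimum for Potts models (with a catch). In *International Conference on Machine Learning (ICML)*, 2021.

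[9] G. Lawlor and F. Morgan. Paired calibrations applied to soap films, immiscible fluids, and surfaces or networks minimizing other norms. *Pacific Journal of Mathematics*, 166(1):55–83, 1994.

[10] J. Lellmann, F. Lenzen, and C. Schnörr. Optimality bounds for a variational relaxation of the image partitioning problem. arXiv:1112.0974, 2011.

[11] F. Maggi. *Sets of Finite Perimeter and Geometric Variational Problems*. Cambridge University Press, 2012.

[12] C. Olsson, M. Byröd, N. C. Overgaard, and F. Kahl. Extending continuous cuts: anisotropic metrics and expansion moves. In *International Conference on Computer Vision (ICCV)*, 2009.

[13] D. A. Simmons. Regularity of almost-minimizers of Hölder-coefficient surface energies. *Discrete and Continuous Dynamical Systems*, 42, 2022.

[14] L. Simon. *Lectures on Geometric Measure Theory*. Australian National University, 1983.

[15] L. Simon. Cylindrical tangent cones and the singular set of minimal submanifolds. *Journal of Differential Geometry*, 38:585–652, 1993.

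[16] J. M. Sullivan. Convex deltatopes in all dimensions, and polyhedral soap films. Preprint, 1994.

[17] J. E. Taylor. The structure of singularities in soap-bubble-like and soap-film-like minimal surfaces. *Annals of Mathematics*, 103:489–539, 1976.

[18] Á. Valfells. Minimal piecewise linear cones in $\mathbb R^4$. *Mathematica Scandinavica*, doi:10.7146/math.scand.a-140336. arXiv:2208.13718.
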